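# A Coded Push-Pull Method for Decentralized Nonconvex Optimization with Unobserved Compression Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust compressed push-pull method (RCPP) of Liao, Li, Pu and Chang tolerates relative and absolute compression errors over directed networks. It converges at rate $O(1/K)$ for smooth objectives and linearly under the Polyak-Łojasiewicz (PL) condition. Its analysis needs every sender to know the error that its receivers incur, and it places no limit on the size of the compressed vectors. We obtain both rates without these requirements. Each link may apply its own biased, time-varying operator, whose output the sender never sees, and every transmitted vector has a fixed norm $P$. For contraction parameter $\delta$, absolute error $\sigma^2$ and $n$ agents on a digraph of diameter $D$, our method reaches an $\varepsilon$-stationary point in
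$$O\Big(\frac{D+\log n}{\delta-\sigma^2/P^2}\cdot\frac{L\Delta}{\varepsilon^2}\Big)$$
rounds after a logarithmic start-up. Here $L$ is the smoothness constant and $\Delta$ is the initial gap. For $D\ge\log n$, a lower bound for randomized first-order methods matches this order, even if senders observe all errors.

## I. Introduction

We study the problem
$$\min_{\mathbf x\in\mathbb R^p} f(\mathbf x):=\frac1n\sum_{i=1}^n f_i(\mathbf x),\tag{1}$$
in which each of $n\ge2$ agents has private access to one function $f_i$. The agents must agree on an approximate stationary point by sending inexact messages along the edges of a directed graph.

With exact messages, the Push-Pull/AB method [2], [3] solves (1) over such graphs. Liang et al. [4] determined the nonconvex complexity of column-stochastic mixing up to logarithms. Compressed methods have been developed for undirected graphs [5]–[7] and for directed graphs [8], [9]. The closest work to ours is RCPP [1]. Its main theorems give an $O(1/K)$ rate and a linear PL rate for operators with both relative and absolute errors. The leading constant is reported there to scale as $C^{2.5}/\delta^2$, where $C$ is a second relative-error parameter.

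These compressed methods correct errors by keeping identical reference vectors at the sender and its receivers. The sender must therefore see what was received. This excludes noise, loss or rounding that occurs after a message leaves the sender, and a directed link has no return path for acknowledgments. Moreover, RCPP suppresses absolute errors by dividing its messages by a geometrically vanishing scale, which requires an unlimited input range.

Errors that the sender cannot see have been treated in narrower models. Under additive noise, robust gradient tracking either reaches a neighborhood of the solution [10] or uses decaying gains [11], [12]. Linear convergence is available when packets are lost or delayed but otherwise exact [13]. In information theory, tree codes protect interactive protocols [14]–[16], and related codes have been used for control and for consensus over erasure channels [17], [18]. Those results start from a given channel, whereas [1] supplies only a mean-square inequality.

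We show that this inequality alone is enough. The contributions are as follows.

- We prove the $O(1/K)$ rate with link-dependent, unobserved errors and bounded inputs (Theorem 1). The compression parameters enter only through $\delta-\sigma^2/P^2$. The bound is free of $C$, of the dimension and of $\log K$.
- The same method converges linearly under the PL condition, without knowing the PL constant (Theorem 2).
- We prove a lower bound that allows arbitrary encodings and observed errors (Theorem 3). It matches Theorem 1 when $D\ge\log n$, and it shows that $P^2>\sigma^2/\delta$ is necessary.

The method is a new algorithm, since RCPP itself does not tolerate unobserved errors (Remark 1). It uses two spanning trees fixed in advance and a common random seed. The seed is unnecessary in the setting of [1]. Table I summarizes the comparison.

**Table I. Decentralized methods with inexact messages.**

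| References | Graph | Errors | May be unobserved | Convergence |
|---|---|---|---|---|
| [6], [7] (exact gradients) | undirected | relative | no | $O(1/K)$; linear |
| RCPP [1] | directed | relative and absolute | no | $O(1/K)$; linear |
| [10] | directed | additive noise | yes | to a neighborhood |
| [11], [12] | directed | additive noise | yes | with decaying gains |
| **This paper** | **directed** | **relative and absolute** | **yes** | **$O(1/K)$; linear** |

Section II gives the model and Section III the method. Section IV states the guarantees, Section V illustrates them, and Section VI concludes. Proofs are in the Appendix.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\log$ has base 2, and $\log^+a=\max\{0,\log a\}$. The length of a string $S$ is $|S|$. Constants hidden in $O(\cdot)$ are absolute unless a rate in $K$ alone is meant.

## II. Problem Formulation

### A. Communication graphs and objective functions

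**Assumption 1.** The communication digraph is strongly connected and has diameter at most $D$.

**Assumption 2.** Every $\nabla f_i$ is $L$-Lipschitz, and $f^*:=\inf f>-\infty$.

**Assumption 3** (used only in Theorem 2)**.** For some $\mu\in(0,L]$ and all $\mathbf x$, we have $\|\nabla f(\mathbf x)\|^2\ge2\mu(f(\mathbf x)-f^*)$.

The agents start from a common point $\mathbf x^0$. Let $\Delta>0$ satisfy $f(\mathbf x^0)-f^*\le\Delta$, and put $G=\max_i\|\nabla f_i(\mathbf x^0)\|$. Smoothness gives $\|\nabla f(\mathbf x^0)\|^2\le2L\Delta$. The method needs none of $\Delta$, $G$ and $\mu$.

### B. A compression assumption with unobserved errors

In round $k$, agent $j$ emits one vector $\mathbf z\in\mathbb R^p$ with $\|\mathbf z\|\le P$. Each out-neighbor $i$ receives $\mathcal C^k_{ij}(\mathbf z)$, and no other agent sees this output. A common seed gives all agents a fresh random variable $\omega^k$ in each round. Let $\mathcal F^k$ denote the entire history before round $k$.

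**Assumption 4.** Given $\mathcal F^k$, the random maps $\mathcal C^k_{ij}$ are independent of $\omega^k$. There are known constants $r>0$, $\delta\in(0,1]$ and $\sigma\ge0$ such that, for every fixed $\mathbf z$ with $\|\mathbf z\|\le P$,
$$\mathbb E\big[\|\mathcal C^k_{ij}(\mathbf z)/r-\mathbf z\|^2\mid\mathcal F^k\big]\le(1-\delta)\|\mathbf z\|^2+\sigma^2.\tag{2}$$

This is the second of the two inequalities in [1, Assumption 4], restricted to a ball. The maps may be correlated across links and chosen adversarially from the history. Define
$$\delta_P:=\delta-\sigma^2/P^2 .$$
Except in Theorem 3, we assume $\delta_P>0$. If $P$ can be chosen freely, as in [1], any $P>0$ with $P^2\ge2\sigma^2/\delta$ gives $\delta_P\ge\delta/2$.

**Remark 1.** Both features of this model obstruct RCPP. Suppose that in iteration $k_0$ one agent's received tracker aggregate carries a single unobserved error $\mathbf e$. Lines 11–15 of [1, Algorithm 1] then give, in the notation of that paper,
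$$\mathbf 1^\top\big(\mathbf Y^k-\nabla\mathbf F(\mathbf X^k)\big)=\gamma_y\big(1+\alpha_y(k-k_0-1)\big)\mathbf e^\top,\qquad k>k_0 .$$
Thus the tracking error diverges. Also, if the compressor inputs were bounded, the summable scales of RCPP would bound its reference vectors in mean square, independently of where the stationary points lie.

## III. Proposed Coded Push-Pull Method

The method has three layers. The first sends $O(p)$ bits over a link with a small constant failure probability. The second solves (1) with $O(p)$-bit messages, assuming that none fails. The third detects and undoes the effects of failures.

### A. Scrambled sign transmission technique

To send $\mathbf b\in\{\pm1\}^p$, take $\omega^k=(\boldsymbol\xi,J)$ uniform on $\{\pm1\}^p\times\mathbb Z_p$. With indices modulo $p$, the sender and receiver compute
$$z_{l+J}=\frac{P}{\sqrt p}\,\xi_lb_l,\qquad \hat b_l=\operatorname{clip}_{[-1,1]}\Big(\frac{\sqrt p}{rP}\,\xi_l\,[\mathcal C^k_{ij}(\mathbf z)]_{l+J}\Big).\tag{3}$$
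They repeat this for $m$ rounds, and the receiver takes the sign of the sum of its $m$ estimates. Scrambling by a random mask and permutation is a known device against adversarial channels [19].

We also use asymptotically good codes [20]. There are absolute constants $c_1\ge1$ and $c_2\in(0,1)$ with the following property. Messages of any length $N$ can be encoded in at most $c_1N$ bits and recovered, in polynomial time, whenever less than a fraction $c_2$ of these bits is wrong.

A *block* consists of $184p$ bits. It is encoded in this way, and the codeword is sent by (3) in pieces of $p$ bits, with the last piece padded. A block is *corrupted* on a link if the receiver decodes it incorrectly.

### B. An error-free push-pull protocol

Choose a root agent, together with shortest-path trees directed away from it and toward it. Push-pull on two spanning trees appears in [21]. Each agent hosts several virtual *nodes*.

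- One *relay* per agent forwards commands along the outward tree.
- The inward tree is replaced by a binary *summation tree* with one leaf for each $f_i$.

To build the summation tree, let $n_i$ be the size of the inward subtree of agent $i$. Agent $i$ must merge its own leaf, of weight $1$, with the top node of each child $j$, of weight $n_j$. By Kraft's inequality, it can do so with a local binary tree in which an item of weight $a$ has depth at most $\lceil\log(n_i/a)\rceil$; compare [22]. Nodes with one child are contracted. The logarithms telescope along each path, so every node $v$ has depth
$$d(v)\le h:=D+1+\lceil\log n\rceil .$$

Each summation node listens to its children and to its agent's relay. Each relay listens to its parent relay, except that the root relay listens to the top summation node and acts as its parent. Hence **every node has between one and three in-neighbors**. Only two nodes per agent, its relay and its top node, send over physical links.

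Let $\mathcal Q_\eta$ round each coordinate toward zero to a multiple of $\eta/\sqrt p$. Then
$$\|\mathcal Q_\eta(\mathbf z)-\mathbf z\|\le\eta,\qquad\|\mathcal Q_\eta(\mathbf z)\|\le\|\mathbf z\|.$$
If $\|\mathbf z\|\le17\eta$, the resulting integers have absolute values summing to at most $17p$. They fit in $19p$ bits using signs and terminated unary notation. A larger input is encoded as zero, which never happens in an error-free run. With two more bits for a command type, every *symbol* fits in $21p$ bits.

The protocol runs in cycles of $T=3h+4$ steps. In each step every node emits one symbol, which is zero unless specified. All nodes keep a point $\mathbf w$ and a scale $s$, initially $\mathbf x^0$ and an arbitrary $s_0>0$. Each summation node $v$ and its parent keep a memory $\mathbf m_v$, initially zero. Let $n_v$ be the number of leaves in the subtree of $v$.

> **Algorithm 1: one regular cycle**
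>
> **Push, steps $t=1,\dots,2h+4$.** Each summation node $v$ sets $j=t-2(h-d(v))$. If $j\ge1$:
> 1. The leaf of agent $i$ sets $\mathbf z_v=\nabla f_i(\mathbf w)$. Any other node sets $\mathbf z_v=\sum_{u}(n_u/n_v)\mathbf m_u$, using its children's memories after step $t-1$.
> 2. Node $v$ emits $\mathcal Q_{2^{-j-1}s}(\mathbf z_v-\mathbf m_v)$. It and its parent add this vector to $\mathbf m_v$.
>
> **Pull, steps $2h+5,\dots,T$.** The root relay computes $\mathbf y=\mathcal Q_{s/16}(\mathbf m_{\rm top})$. It emits MOVE$(\mathbf y)$ if $\|\mathbf y\|\ge3s/8$, and SHRINK otherwise. Every other relay repeats the command one step after its parent.
>
> **Update.** MOVE$(\mathbf y)$ sets $\mathbf w\leftarrow\mathbf w-\mathbf y/(2L)$ and $s\leftarrow2s$. SHRINK sets $s\leftarrow s/2$.

Regular cycles are preceded by start-up cycles of the same length. In these, the summation tree computes the OR of the bits $\mathbf 1\{\|\nabla f_i(\mathbf x^0)\|>s\}$, with node $v$ emitting at step $h-d(v)+1$. If the result is one, the root issues DOUBLE, which doubles $s$. Otherwise it issues START, and regular cycles begin.

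Malformed symbols are ignored, as are moves with $\|\mathbf y\|>2s$. The protocol is thus defined on arbitrary input strings. Write $(\mathbf w^N,s_N)$ for its state after $N$ error-free cycles, including start-up.

The push phase sends leading digits first, as in on-line arithmetic [23]. The update of $s$ is a form of zooming quantization [24].

### C. Proposed coded push-pull method

Following Schulman [14] and Rajagopalan and Schulman [15], we let nodes retract symbols and protect their actions by a tree code. A binary string $a_1,a_2,\dots$ is encoded as
$$c_t(a)=\sum_{t'\le t}a_{t'}\,g_{t-t'}\in\mathbb F_2^8,\tag{4}$$
with $g_0,g_1,\dots$ given by Lemma 2. After $t$ bytes have been received, call $a\in\{0,1\}^t$ *plausible* if, for every $1\le\ell\le t$, its codeword disagrees with fewer than $\ell/4$ of the last $\ell$ received bytes. The decoder returns a plausible string if one exists, and zeros otherwise.

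Each node $v$ keeps a stack $S_v$ of symbols, initially empty. An *operation* appends a symbol, deletes the last symbol, or does nothing. It is described by $23p$ bits, and invalid operations have no effect. Each bit position is encoded over time by its own copy of (4). One operation therefore produces one block of $184p$ bits.

> **Algorithm 2: coded push-pull**
>
> In stage $t=1,2,\dots$, each node $v$ does the following.
> 1. Decode the first $t-1$ operations of each in-neighbor $u$, and replay them to obtain a stack $\widehat S_u$.
> 2. Compute the string $A_v$, of length $1+\min_u|\widehat S_u|$, that $v$ would emit in the protocol of Section III-B on these inputs.
> 3. If $S_v=A_v$, do nothing. If $S_v$ is a proper prefix of $A_v$, append the next symbol of $A_v$. Otherwise delete the last symbol of $S_v$.
> 4. Encode this operation and send the block as in Section III-A. Blocks within one agent are delivered exactly.
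>
> **Output after stage $t$.** Each agent reads at most the first $\lfloor t/2\rfloor$ symbols of its relay's stack. It applies the commands of the complete cycles among them to $(\mathbf x^0,s_0)$ and reports the resulting point.

A stage takes $M=2\lceil184c_1\rceil m$ rounds. Let $\mathbf x_i^k$ be the latest output of agent $i$ after $k$ rounds, initially $\mathbf x^0$.

## IV. Convergence Analysis

### A. Some key auxiliary results

Fix $q=2^{-112}$. We have not tried to optimize constants.

**Lemma 1.** Suppose Assumption 4 holds.

(a) For some $m=O(1/\delta_P)$, a block is corrupted on a given link with probability at most $q$, conditionally on the history before its transmission.

(b) Suppose that all receivers get the same output and the sender sees it, as in [1]. If $P^2\ge8\sigma^2/(c_2q\delta)$, the same guarantee is achievable without a common seed.

*Proof.* See Appendix A. ∎

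**Lemma 2.** There are $g_0,g_1,\ldots\in\mathbb F_2^8$ with the following property. If two strings of length $t$ first differ at position $t-\ell+1$, their codewords differ in at least $\ell/2$ of the last $\ell$ positions. In particular, at most one string is plausible.

*Proof.* This is known [14], [17]. Appendix B gives a proof for these constants. ∎

The next lemma is a form of the Rajagopalan–Schulman theorem [15]; see [16] for digraphs. Their overhead is logarithmic in the degree. Our virtual graph has bounded in-degree, so that factor becomes the additive $\log n$ in $h$.

**Lemma 3.** For every node $v$ and stage $t$, with probability at least $1-16^{-t}$, the stack $S_v$ begins with the first $\lfloor t/2\rfloor$ symbols that $v$ emits in the error-free run.

*Proof.* See Appendix C. ∎

For the error-free run we use a Lyapunov function of a type familiar from trust-region analysis [25]. Set
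$$\Psi_N=f(\mathbf w^N)-f^*+\frac{s_N^2}{135L},\qquad N_0=1+\Big\lceil\log^+\frac G{s_0}\Big\rceil+\Big\lceil\log^+\frac{\max\{s_0,2G\}}{\sqrt{L\Delta}}\Big\rceil .$$

**Lemma 4.** Under Assumptions 1 and 2, $\Psi_{N_0}\le2\Delta$, and for all $N\ge N_0$,
$$\|\nabla f(\mathbf w^N)\|\le s_N,\qquad\Psi_{N+1}\le\Psi_N-\frac{s_N^2}{180L}.\tag{5}$$

*Proof.* See Appendix D. ∎

### B. General nonconvex case: sublinear convergence

Define
$$\tau:=2TM=O\Big(\frac{D+\log n}{\delta-\sigma^2/P^2}\Big),\qquad K_0:=\tau N_0 .$$

**Theorem 1.** Under Assumptions 1, 2 and 4, Algorithm 2 satisfies, for every $K\ge1$,
$$\frac1K\sum_{k=K_0}^{K_0+K-1}\mathbb E\Big[\max_i\|\nabla f(\mathbf x_i^k)\|^2\Big]\le\frac{361\,\tau L\Delta}{K}.\tag{6}$$
Moreover, for every $k\ge K_0$,
$$\mathbb E\Big[\max_{i,j}\|\mathbf x_i^k-\mathbf x_j^k\|^2\Big]\le\frac{4\Delta}{L}\,2^{-\lfloor k/M\rfloor}.\tag{7}$$

*Proof.* See Appendix E. ∎

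**Remark 2.** The first $K_0$ outputs are deterministically bounded, so the average from $k=0$ is also $O(1/K)$. This is the conclusion of [1, Theorem 1], now obtained at every agent. An output at a uniformly random time in (6) has mean squared gradient at most $\varepsilon^2$ within $O(\tau(N_0+L\Delta/\varepsilon^2))$ rounds. Data heterogeneity enters only through the logarithms in $N_0$.

### C. PL condition: linear convergence

**Theorem 2.** Under Assumptions 1–4, for every $k\ge K_0$,
$$\mathbb E\Big[\max_i f(\mathbf x_i^k)-f^*\Big]\le3\Delta\Big(1-\frac{\mu}{180L}\Big)^{\lfloor k/\tau\rfloor-N_0}.$$

*Proof.* See Appendix F. ∎

**Remark 3.** In [1, Theorem 2], the guaranteed rate is the decay rate of a scale sequence chosen in advance, and its best value depends on $\mu$. Theorems 1 and 2 here describe the same run.

### D. A matching lower bound

Consider any randomized algorithm in which agent $i$ accesses $f_i$ through values and gradients. Each agent makes at most $B$ queries before, between or after rounds, where $B$ is any finite number. Messages may be encoded arbitrarily, senders may observe all errors, and the output may depend on the final states of all agents. Algorithm 2 belongs to this class with $B$ independent of $p$, since a leaf needs at most $t$ gradients in stage $t$.

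**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $D\ge2$, $n\ge3D$ and $\varepsilon^2\le cL\Delta$, and suppose
$$K\max\{\delta_P,0\}\le c\,D\,L\Delta/\varepsilon^2 .$$
For every $B$, all sufficiently large $p$, and every such $K$-round algorithm, some instance satisfies Assumptions 1, 2 and 4, has initial gap at most $\Delta$, and forces the output to obey $\mathbb E\|\nabla f(\hat{\mathbf x})\|^2>\varepsilon^2$.

*Proof.* See Appendix G. ∎

**Remark 4.** The hard instances have $G=O(\varepsilon)$, so $N_0=O(1)$ for $s_0=\sqrt{L\Delta}$. For $\log n\le D\le n/3$, the optimal number of rounds apart from start-up is therefore
$$\Theta\Big(\frac{D}{\delta-\sigma^2/P^2}\cdot\frac{L\Delta}{\varepsilon^2}\Big),$$
whether or not errors are observed. If $P^2\le\sigma^2/\delta$, no number of rounds suffices.

## V. Examples

The following examples are analytical.

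*Directed ring.* Take the lazy directed ring and a contractive compressor with $\delta\le1/2$ and $C=1-\delta$. The conditions of [1, Lemma 5] restrict the step-size to $O(\theta_R\theta_C^2\delta^2/L)$, and both contraction constants $\theta_R,\theta_C$ are $O(n^{-2})$. The resulting bound is at least of order $n^6L\Delta/(\delta^2K)$. Theorem 1 gives $O(nL\Delta/(\delta K))$.

*Noise at any signal level.* Let a link add zero-mean noise of second moment at most $\sigma_0^2$, and take $r=1+\sigma_0^2/P^2$. Then (2) holds with $1-\delta=(1-1/r)^2$ and $\sigma=\sigma_0/r$. Hence $\delta_P=P^2/(P^2+\sigma_0^2)$. Theorem 2 gives linear convergence for every $P>0$, although the noise never decays.

*Combined errors.* Let a link keep the $k'$ largest coordinates, independently deliver them with probability $\pi$, and add zero-mean noise of second moment $\sigma^2$. Then $\delta_P=\pi k'/p-\sigma^2/P^2$. Neither endpoint needs to know which packets were lost.

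## VI. Conclusions

The two rates of RCPP remain attainable when errors differ across links, are hidden from senders, and act on bounded signals. For $D\ge\log n$, observing the errors improves the worst-case nonconvex round complexity by at most a constant factor.

We do not know whether the additive $\log n$ is needed, or whether the seed can be removed for unobserved errors. We claim no lower bound under the PL condition. Decoding takes expected polynomial time (Appendix H), but the constants are large and the method has not been tested numerically.

## Appendix

### A. Proof of Lemma 1

(a) Condition on $\mathcal F^k$, which determines $\mathbf b$, and write $\mathcal C=\mathcal C^k_{ij}$. For each value of $J$, the input $\mathbf z$ is uniform on $\{\pm P/\sqrt p\}^p$. Hence $J$ is independent of $(\mathbf z,\mathcal C)$. Clipping does not increase the distance to $b_l$, so averaging over $J$ gives, for each $l$,
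$$\mathbb E[(\hat b_l-b_l)^2\mid\mathcal F^k]\le P^{-2}\,\mathbb E[\|\mathcal C(\mathbf z)/r-\mathbf z\|^2\mid\mathcal F^k]\le1-\delta_P .$$
For $a=b_l\hat b_l\in[-1,1]$, this says $\mathbb E[2a-a^2\mid\mathcal F^k]\ge\delta_P$. Since $e^{-a/2}\le1-a/2+a^2/4$,
$$\mathbb E[e^{-a/2}\mid\mathcal F^k]\le1-\delta_P/4 .$$
A wrong decision requires the $m$ values of $a$ to have a nonpositive sum. By successive conditioning and Markov's inequality, this has probability at most $e^{-m\delta_P/4}$.

Applying Markov's inequality to the fraction of wrong bits, the block is corrupted with probability at most $e^{-m\delta_P/4}/c_2$. No independence between coordinates is used. Take $m=\lceil4\delta_P^{-1}\ln(1/(c_2q))\rceil$.

(b) We use repeated residual compression, as in [28]. Both endpoints keep $\mathbf e\in[-1,1]^p$, initially zero. The sender inputs $\mathbf z=P(\mathbf b-\mathbf e)/(2\sqrt p)$, which has norm at most $P$. Both set
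$$\mathbf e^+=\operatorname{clip}_{[-1,1]^p}\big(\mathbf e+2\sqrt p\,\mathcal C(\mathbf z)/(rP)\big).$$
By (2), $\mathbb E\|\mathbf b-\mathbf e^+\|^2\le(1-\delta)\mathbb E\|\mathbf b-\mathbf e\|^2+4p\sigma^2/P^2$. After $m=\lceil\delta^{-1}\ln(2/(c_2q))\rceil$ rounds, the expected fraction of wrong signs is at most $e^{-m\delta}+4\sigma^2/(\delta P^2)\le c_2q$.

To avoid padding, fix here a codeword length that is a multiple of $p$, adjusting $c_1,c_2$ by absolute factors. Markov's inequality then finishes the proof as in (a). ∎

### B. Proof of Lemma 2

By linearity and time invariance, it suffices that every string of length $\ell$ with $a_1=1$ has at least $\ell/2$ nonzero code bytes. Draw the $g_t$ independently and uniformly. Then $c_t(a)$ is $g_{t-1}$ plus a function of earlier generators, so the code bytes are independent and uniform.

More than half of them vanish with probability at most $2^\ell256^{-\ell/2}=8^{-\ell}$. The total failure probability is at most $\sum_{\ell\ge1}2^{\ell-1}8^{-\ell}=1/6$, so a suitable sequence exists.

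Two plausible strings have codewords differing in fewer than $\ell/2$ of the last $\ell$ positions, for every $\ell$. They therefore coincide. ∎

### C. Proof of Lemma 3

For a string $S$ at node $v$, let $\kappa(S)$ be the length of its longest prefix that agrees with the error-free output of $v$. Put
$$\phi(S)=2\kappa(S)-|S|\le\kappa(S).$$
One operation changes $\phi$ by at most one.

*Step 1: one operation.* Line 3 of Algorithm 2 turns $S$ into $S^+$ with
$$\phi(S^+)\ge\min\{\phi(S)+1,\ \phi(A_v)\}.\tag{8}$$
This is clear if $S=A_v$. The other cases are as follows.

- A symbol is appended and $S^+$ is entirely correct. Then $\phi$ increases by one.
- A symbol is appended and $S^+$ contains an error. Then $\kappa(A_v)=\kappa(S^+)$ and $|A_v|\ge|S^+|$, so $\phi(S^+)\ge\phi(A_v)$.
- A symbol is deleted and $S$ contains an error. Then $\phi$ increases by one.
- A symbol is deleted and $S$ is entirely correct. Since $S$ is not a prefix of $A_v$, we have $\phi(A_v)\le\kappa(A_v)\le|S|-1=\phi(S^+)$.

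*Step 2: correct decoding.* Call time $t$ *good* for an edge if, for every $1\le\ell\le t$, fewer than $\ell/4$ of its blocks $t-\ell+1,\dots,t$ are corrupted. At a good time the true strings are plausible, so Lemma 2 shows that all operations are decoded correctly.

Suppose $t-1$ is good for all edges entering $v$. Let the in-neighbor $u$ minimize $\kappa(S_u)$ after stage $t-1$. Each protocol symbol depends only on earlier symbols of the in-neighbors. Hence $\kappa(A_v)\ge\kappa(S_u)+1$, while $|A_v|\le|S_u|+1$. It follows that $\phi(A_v)\ge\phi(S_u)+1$.

Define the lag $\Lambda_v(t)=t-\phi(S_v)$ after stage $t$. In the case just considered, (8) gives
$$\Lambda_v(t)\le\max\{\Lambda_u(t-1):u=v\text{ or }u\to v\}.\tag{9}$$
In all cases, $\Lambda_v(t)\le\Lambda_v(t-1)+2$ and $\Lambda_v(0)=0$.

*Step 3: counting witnesses.* Construct a backward walk from $(v,t)$ to time zero. Suppose it is at $(v',t')$.

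- If $t'-1$ is good for all edges entering $v'$, go to a maximizer in (9) at time $t'-1$.
- Otherwise, some incoming edge has at least $\ell/4$ corrupted blocks among $t'-\ell,\dots,t'-1$. Stay at $v'$ down to time $t'-\ell$ and mark those blocks.

A segment of the second kind contributes at most $2\ell$ to the lag. The walk therefore has at least $\Lambda_v(t)/8$ marks, all in distinct stages.

Each backward step is either an unmarked move to one of at most four nodes, or a stay with a mark on one of at most three edges. So there are at most $7^t$ marked walks. By Lemma 1 and successive conditioning, $j$ specified blocks in distinct stages are all corrupted with probability at most $q^j$. Thus
$$\Pr\{\Lambda_v(t)\ge t/2\}\le7^tq^{t/16}=(7/128)^t\le16^{-t}.$$
Outside this event, $\kappa(S_v)\ge\phi(S_v)>t/2$. ∎

### D. Proof of Lemma 4

Let $\mathbf g_v(\mathbf w)$ be the average of $\nabla f_i(\mathbf w)$ over the leaves in the subtree of $v$. This map is $L$-Lipschitz. We show that every regular cycle starts with
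$$\|\nabla f(\mathbf w)\|\le s,\qquad\|\mathbf m_v-\mathbf g_v(\mathbf w)\|\le s\quad\text{for all }v.\tag{10}$$
Start-up lasts $1+\lceil\log^+(G/s_0)\rceil$ cycles and ends with $G\le s\le\max\{s_0,2G\}$. The memories are zero, so (10) holds initially.

*Push phase.* We claim that after each step, a node with local index $j$ satisfies
$$\|\mathbf m_v-\mathbf g_v\|\le2^{-\max\{j,0\}}s .$$
For $j\le0$ this is (10). For $j\ge1$, put $\eta=2^{-j-1}s$ and use induction on the step. In the previous step the children had index $j+1$, so $\|\mathbf z_v-\mathbf g_v\|\le\eta$. This also holds for a leaf. The previous error of $v$ was at most $4\eta$. The quantizer input thus has norm at most $5\eta$, and the new error is at most $2\eta$, as claimed.

At the end of the phase every node has $j\ge4$, so all errors are at most $s/16$. Hence $\|\mathbf m_{\rm top}\|\le17s/16$, which is within the range of the root's quantizer, and
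$$\|\mathbf y\|\le17s/16,\qquad\|\mathbf y-\nabla f(\mathbf w)\|\le s/8 .$$
The command reaches every relay by step $2h+5+D\le T$.

*SHRINK.* Here $\|\nabla f(\mathbf w)\|\le3s/8+s/8=s/2$, so (10) is preserved. The function $\Psi$ decreases by $\frac34\cdot\frac{s^2}{135L}=\frac{s^2}{180L}$.

*MOVE.* Each $\mathbf g_v$, including $\nabla f$, changes by at most $\|\mathbf y\|/2\le s$. So (10) holds with $2s$. Since $s/8\le\|\mathbf y\|/3$, we have $\langle\nabla f(\mathbf w),\mathbf y\rangle\ge\frac23\|\mathbf y\|^2$. Smoothness gives
$$f\Big(\mathbf w-\frac{\mathbf y}{2L}\Big)\le f(\mathbf w)-\Big(\frac13-\frac18\Big)\frac{\|\mathbf y\|^2}{L}\le f(\mathbf w)-\frac{s^2}{36L}.$$
Thus $\Psi$ decreases by at least $\big(\frac1{36}-\frac3{135}\big)\frac{s^2}L=\frac{s^2}{180L}$. This proves (5) for all regular cycles.

*The value at $N_0$.* Suppose a move occurs among the first $N_0$ cycles. Just before the first one, $\mathbf w=\mathbf x^0$ and $s\le4\|\nabla f(\mathbf x^0)\|$. Then $s^2\le32L\Delta$, so $\Psi\le2\Delta$ from that cycle on. If no move occurs, the definition of $N_0$ gives $s_{N_0}^2\le L\Delta$, and again $\Psi_{N_0}\le2\Delta$. ∎

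### E. Proof of Theorem 1

Fix $k\ge K_0$. Put $t=\lfloor k/M\rfloor$ and $N=\lfloor t/(2T)\rfloor=\lfloor k/\tau\rfloor\ge N_0$. Since $t\ge2TN$, we have $t\ge\log n$ and $t\ge N+N_0+2$.

Let $\mathcal B_k$ be the event that $\mathbf x_i^k\ne\mathbf w^N$ for some $i$. Applying Lemma 3 to the $n$ relays gives
$$\Pr(\mathcal B_k)\le n\,16^{-t}\le8^{-t}.\tag{11}$$
Any accepted command, correct or not, moves the point by at most $s/L$ and at most doubles $s$. Also $s_0^2\le4^{N_0}L\Delta$. Hence, on every outcome,
$$L^2\|\mathbf x_i^k-\mathbf x^0\|^2\le4^Ns_0^2\le4^tL\Delta .\tag{12}$$
Inequalities (11) and (12) give (7).

By (12), we always have $\|\nabla f(\mathbf x_i^k)\|^2\le4L\Delta+2\cdot4^tL\Delta\le6\cdot4^tL\Delta$. Together with (5) and (11), this yields
$$\mathbb E\max_i\|\nabla f(\mathbf x_i^k)\|^2\le s_N^2+6\cdot2^{-t}L\Delta .$$
Telescoping (5) gives $\sum_{N\ge N_0}s_N^2\le360L\Delta$. Each $N$ occurs for $\tau$ values of $k$, and each $t$ for $M$ values. The sum over all $k\ge K_0$ is therefore at most $(360\tau+6M)L\Delta\le361\tau L\Delta$. ∎

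### F. Proof of Theorem 2

By Assumption 3 and (5), $\Psi_N\le s_N^2/(2\mu)+s_N^2/(135L)\le s_N^2/\mu$. Lemma 4 then gives
$$\Psi_N\le2\Delta\Big(1-\frac\mu{180L}\Big)^{N-N_0}.$$
Smoothness and (12) imply $f(\mathbf x_i^k)-f^*\le2\Delta+L\|\mathbf x_i^k-\mathbf x^0\|^2\le3\cdot4^t\Delta$. By (11), the event $\mathcal B_k$ contributes at most $3\cdot2^{-t}\Delta\le2^{-(N-N_0)}\Delta$ to the expectation. Adding the two bounds proves the theorem. ∎

### G. Proof of Theorem 3

We use the rotated chain function of [26], split between distant agents as in [27]. Slowing progress by a common random compressor follows [28]. Take $\mathbf x^0=\mathbf 0$.

By [26, Lemmas 1–3], for every $H$ there is a smooth function $F=\sum_{j=1}^HF_j$ on $\mathbb R^H$ with these properties.

- (F1) $F_j$ depends only on $(y_{j-1},y_j)$, and $F_1$ only on $y_1$. Each $F_j$ and its first two derivatives are bounded by an absolute constant.
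- (F2) For $j\ge2$, $F_j(\mathbf y)=0$ whenever $|y_{j-1}|\le1/2$.
- (F3) If $|y_H|<1$, some $j$ has $|y_j|<1$ and $|\partial_jF(\mathbf y)|>1$.

*The function.* Let $F^{\rm o}$ and $F^{\rm e}$ be the sums over odd and even $j$. Choose $\Gamma=\Theta(\sqrt H)$, with $\Gamma\ge5$, that bounds the gradient norms of $F$, $F^{\rm o}$ and $F^{\rm e}$. Put
$$R=10\Gamma,\qquad\alpha=(1+\|\mathbf x\|^2/R^2)^{-1/2},\qquad\rho(\mathbf x)=\alpha\mathbf x .$$
Then $\|\rho\|\le R$, the Jacobian of $\rho$ is $\alpha(I-\rho\rho^\top/R^2)$, and its second derivative has norm at most $6/R$.

Let $U$ have uniformly random orthonormal columns $\mathbf u_1,\dots,\mathbf u_H\in\mathbb R^p$. By (F1) and the chain rule, $F^{\rm o}(U^\top\rho(\cdot))$ and $F^{\rm e}(U^\top\rho(\cdot))$ have $O(1)$-Lipschitz gradients. Define
$$\widehat F(\mathbf x)=F(U^\top\rho(\mathbf x))+\|\mathbf x\|^2/10 .$$
We claim that
$$|\langle\mathbf u_H,\rho(\mathbf x)\rangle|<1\quad\Longrightarrow\quad\|\nabla\widehat F(\mathbf x)\|>1/2.\tag{13}$$
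If $\|\mathbf x\|\ge R/2$, the gradient norm is at least $\Gamma(1-2/\sqrt5)>1/2$. Otherwise $\alpha\ge2/\sqrt5$, and the index $j$ from (F3) satisfies
$$|\langle\mathbf u_j,\nabla\widehat F(\mathbf x)\rangle|\ge\alpha(1-\Gamma/R)-1/(5\alpha)>1/2 .$$

*The network.* Arrange layers $V_0,\dots,V_{D-1}$ in a cycle, with all edges from each layer to the next. Let $V_2,\dots,V_{D-1}$ be singletons, and split the remaining agents evenly between $V_0$ and $V_1$. The diameter is at most $D$, and $|V_0|,|V_1|\ge n/3$.

For constants $\beta,\lambda>0$, give every agent the term $\beta\|\mathbf x\|^2/10$. Agents in $V_0$ also receive $(n/|V_0|)\beta\lambda^2F^{\rm o}(U^\top\rho(\mathbf x/\lambda))$, and agents in $V_1$ receive the analogous term with $F^{\rm e}$. Then $f(\mathbf x)=\beta\lambda^2\widehat F(\mathbf x/\lambda)$.

Choose $\beta$ as a small absolute multiple of $L$, so that every $f_i$ is $L$-smooth, and set $\lambda=4\varepsilon/\beta$. The initial gap is $O(H\varepsilon^2/L)$. It is at most $\Delta$ for $H=\lfloor c'L\Delta/\varepsilon^2\rfloor$ with a small absolute $c'$. By (F2), $G=O(\varepsilon)$.

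In each round, one independent coin makes all links exact with probability $\max\{\delta_P,0\}$. We call such a round *live*. In other rounds all links output zero. These maps satisfy (2) with $r=1$, because $(1-\delta_P)\|\mathbf z\|^2\le(1-\delta)\|\mathbf z\|^2+\sigma^2$ for $\|\mathbf z\|\le P$.

For small $c$, we have $H\ge4$ and the expected number of live rounds is at most $HD/10$. With probability at least $1/2$, there are at most $HD/5$ of them. Condition on such coins and on the algorithm's randomness.

*Progress.* After $a$ live rounds, assign level $2\lfloor a/D\rfloor+1$ to $V_0$ and level $2\lfloor(a-l)/D\rfloor+2$ to $V_l$ for $l\ge1$. Levels never decrease and remain at most $2H/5+2<H$. After a live round, each receiver's level is at least the level its sender had before that round.

Consider an auxiliary run in which the oracle of an agent at level $\nu$ omits all $F_j$ with $j>\nu$. By induction, that agent's state and queries depend on $U$ only through $\mathbf u_1,\dots,\mathbf u_\nu$. Given these columns, each later column is uniform on a unit sphere in a subspace of dimension at least $p-H$. For a query $\mathbf x$ and $j>\nu$, Markov's inequality gives
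$$\Pr\{|\langle\mathbf u_j,\rho(\mathbf x/\lambda)\rangle|\ge1/2\}\le4R^2/(p-H).$$
The same bound holds for the output with $j=H$. There are at most $n(K+1)B$ query slots. For large $p$, none of these events occurs, with probability at least $1/2$.

On that event, (F2) shows that every omitted $F_j$ with $j\ge\nu+2$ vanishes near the query. The querying agent does not hold $F_{\nu+1}$, because levels are odd in $V_0$ and even in $V_1$. The true and auxiliary runs therefore coincide.

By (13), $\|\nabla f(\hat{\mathbf x})\|>\beta\lambda/2=2\varepsilon$ with overall probability at least $1/4$. Averaging over $U$ yields a fixed instance with $\mathbb E\|\nabla f(\hat{\mathbf x})\|^2>\varepsilon^2$. ∎

### H. Cost of decoding

Consider one copy of (4) at time $t$. For $d=1,\dots,t$, try all $2^d$ extensions of the string decoded at time $t-d$. Stop at the first $d$ for which some extension passes the plausibility test for all $\ell>d$. By Lemma 2, any plausible string shares its first $t-d$ bits with that extension. It is therefore among the candidates tried.

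Let $W_j$ be four times the number of corrupted blocks up to time $j$, minus $j$. Let $j^*$ be the first $j\ge0$ with $W_j\le W_t+1$. Then $j^*\le t-1$, time $j^*$ is good, and the true string passes the test for all $\ell>t-j^*$. So the search stops by $d^*=t-j^*$.

At least $(d^*-1)/4$ of the last $d^*$ blocks are corrupted. Hence $\Pr\{d^*=d\}\le2^dq^{(d-1)/4}$, and the expected number of candidates is at most $\sum_{d\ge1}2^{2d+1}q^{(d-1)/4}=O(1)$. Given the generators of Lemma 2, each candidate is tested in time polynomial in $t$. ∎
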